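\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}

\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Limit Cycles in Dense Sequence Memory: Sharp Storage Capacity at Large and Growing Interaction Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many random patterns an $n$-body asymmetric dense associative memory with $N$ neurons can replay forever under deterministic parallel updating. Mishima, Sakata and Mimura obtained a retrieval threshold for this model by generating functional analysis, at fixed $n$ and over a fixed number of steps, and left open the joint limit of large $n$ and $N$. We prove an asymptotically sharp threshold for the existence of a retrieval limit cycle, valid whenever $n$ and $N/n$ are large. For $n\ll\sqrt N$ the critical loading rate is $1/(2\ln n)$, as their theory predicts. When $n$ reaches the order of $\sqrt N$, rare stretches of the sequence begin to control the capacity. For $n\gg\sqrt N$ the critical loading rate is $C_*N/[8n^2\ln(N/n)]$, where $C_*\approx2.36$ is the value of a linear search problem. For limit cycles, the proposed relation between retrieval capacity and absolute capacity at $n=N^\gamma$ thus holds for $\gamma<1/2$ and fails for $\gamma>1/2$.
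\end{abstract}

\maketitle

\section{Introduction}

A Hopfield network with $N$ neurons stores of order $N$ random patterns~\cite{hopfield}. With $n$-body Hebbian couplings the number rises to order $N^{n-1}$, and the model is called a dense associative memory~\cite{krotov}. If the couplings associate each pattern with its successor, parallel updating replays the patterns as a sequence~\cite{sompolinsky}. Such a network has no energy function, so its capacity is a dynamical question. D\"uring, Coolen and Sherrington treated the pairwise case by generating functional analysis (GFA)~\cite{during}. The method has recently been applied to symmetric dense memories~\cite{mimura,sumikawa} and to more general nonreciprocal pairwise networks~\cite{aguilera}.

Mishima, Sakata and Mimura~\cite{msm} carried out the GFA of the $n$-body sequence network for $n\ge3$. They found that the overlap with the current pattern obeys
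\begin{align}
m^{(t+1)}=\operatorname{erf}\bigl[(m^{(t)})^{n-1}/\sqrt{2\alpha'}\bigr],
\label{eq:msm}
\end{align}
where $\alpha'$ is the normalized loading rate. They identified the capacity of the limit cycle with the point where the nonzero fixed points of \eqref{eq:msm} disappear, and obtained
\begin{align}
\alpha'_{c,n}=\frac1{2\ln n}\Bigl[1+O\Bigl(\frac{\ln\ln n}{\ln n}\Bigr)\Bigr].
\label{eq:msm_large}
\end{align}
Setting $n=N^\gamma$ formally, they proposed that the retrieval capacity is $1/\gamma$ times the absolute capacity
\begin{align}
M_c^{\rm abs}=\frac{N^{n-1}}{2(2n-3)!!\ln N},
\label{eq:abs}
\end{align}
and noted that their theory does not cover this joint limit. There is also a gap in time scales. The GFA sends $N\to\infty$ at a fixed number of steps, whereas a limit cycle has to pass every stored pattern and then do so again.

The rigorous results known to us do not settle either point. For symmetric couplings of fixed order, Newman~\cite{newman}, Koml\'os and Paturi~\cite{komlos} and Burshtein~\cite{burshtein} proved lower bounds on the capacity with errors, without sharp constants; see also Refs.~\cite{demircigil,gaikwad}. For the sequence network at fixed $n$, Chaudhry \textit{et al.}~\cite{chaudhry} proved that asymptotically $M_c^{\rm abs}/n$ patterns can be replayed without any error. This corresponds to a loading rate that vanishes as $N\to\infty$.

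Here we find the limit-cycle capacity, with its sharp constant, throughout the range $1\ll n\ll N$. Below it, every state close to a stored pattern leads to a retrieval limit cycle. Above it, no orbit can follow the sequence twice around. For $n\le\sqrt N/\ln^2N$, including all sufficiently large fixed $n$, we prove \eqref{eq:msm_large} with its error term, for infinite time. For $n\gg\sqrt N$ the critical loading rate is much smaller than \eqref{eq:msm_large}. Between the two values, recall lasts a very long time but always ends.

Section~\ref{sec:model} defines the network and its retrieval limit cycles. Section~\ref{sec:analysis} compares the dynamics with a Markov chain, accurately enough to treat rare events. Section~\ref{sec:result} states the capacity theorems, and Sec.~\ref{sec:conclusion} discusses their scope. The proofs are in the appendices.

\section{Model}
\label{sec:model}

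\subsection{Update rule and loading rate}

The patterns $\bm\xi^\mu$, $\mu\in\mathbb Z/M\mathbb Z$, are independent and uniform on $\{-1,+1\}^N$. Write $p=n-1$. For a state $\bm S\in\{-1,+1\}^N$ let
\begin{align}
u_\mu(\bm S)=\frac1N\sum_j\xi_j^\mu S_j,\qquad
u_{\mu i}(\bm S)=\frac1N\sum_{j\ne i}\xi_j^\mu S_j,\qquad
h_i(\bm S)=\sum_\mu\xi_i^{\mu+1}u_{\mu i}(\bm S)^p.
\end{align}
The dynamics is $\bm S^{(t+1)}=F(\bm S^{(t)})$, where $F(\bm S)_i=\sgn\,h_i(\bm S)$ and $\sgn\,0=1$. This is the model of Ref.~\cite{msm} without external fields.

We define the loading rate through the exact variance of one crosstalk term:
\begin{align}
v=\E[u_{\mu i}(\bm S)^{2p}],\qquad \alpha'=Mv,\qquad b=\frac1{2\alpha'}.
\end{align}
Appendix~\ref{app:asym} shows that, for $p\le N/2$ and absolute constants $c,C>0$,
\begin{align}
\Bigl(1-\frac pN\Bigr)^p\le\frac{vN^p}{(2p-1)!!}\le\min\bigl\{1,\,C\sqrt p\,e^{-cp^2/N}\bigr\}.
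\label{eq:v}
\end{align}
For $n=o(\sqrt N)$, therefore, $\alpha'$ agrees asymptotically with the loading rate $(2n-3)!!M/N^{n-1}$ of Ref.~\cite{msm}.

\subsection{Retrieval limit cycles}

Let $\bm\xi_E^\mu$ denote $\bm\xi^\mu$ with the sites in $E\subset\{1,\dots,N\}$ flipped. We say that this state has \emph{error set} $E$ at \emph{location} $\mu$.

\begin{dfn}[Retrieval]
An orbit follows the sequence for $T$ steps if, for some $\mu$, one has $u_{\mu+t}(\bm S^{(t)})\ge4/5$ for $0\le t\le T$. A retrieval limit cycle is a periodic orbit that follows the sequence forever.
\end{dfn}

The condition allows $N/10$ errors at each location. All our results remain true if $4/5$ is replaced by any constant in $[4/5,1)$.

\section{Analysis}
\label{sec:analysis}

We use the abbreviations
\begin{align}
\ell=\ln n,\qquad K=\frac N{4p},\qquad r=\frac b\ell,
\end{align}
and assume throughout that $\sqrt\ell\le b\le n$. Asymptotic notation refers to $\min(n,N/n)\to\infty$, and all estimates are asserted when this minimum is large enough. The positive constants $c,C$ may depend on parameters declared fixed. By \eqref{eq:v},
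\begin{align}
\ln M=(1+o(1))\,n\ln(N/n)=o(N).
\label{eq:lnM}
\end{align}
Considering $n\le\sqrt N$ and $n>\sqrt N$ separately shows that $\ln M/\ln N\to\infty$ and $K\ell/\ln N\to\infty$.

\subsection{Decomposition of the local field}

Put $\tau=(p/N)^{1/4}$, and collect the contributions of small overlaps in
\begin{align}
\zeta_i(\bm S)=\sum_\mu\xi_i^{\mu+1}\varphi_{\mu i}(\bm S),\qquad
\varphi_{\mu i}(\bm S)=u_{\mu i}(\bm S)^p\,\mathbf 1\{|u_\mu(\bm S)|\le\tau\}.
\end{align}

The other terms are controlled by the restricted isometry property~\cite[Theorem~5.2]{baraniuk}. It gives an absolute $c>0$ such that, if $s\ln M\le cN$, then with probability at least $1-2e^{-cN}$
\[
\Bigl\|\sum_\mu x_\mu\bm\xi^\mu\Bigr\|^2\le1.1\,N\sum_\mu x_\mu^2
\quad\text{for all $x$ with at most $s$ nonzero entries.}
\]
By \eqref{eq:lnM} we may take $s=\lceil3\tau^{-2}\rceil$. Call the resulting event $\mathcal R$. On $\mathcal R$, distinct patterns have overlap at most $1/10$ in absolute value. By duality, any $s$ of the numbers $u_\mu(\bm S)^2$ sum to at most $1.1$. Hence fewer than $s$ of them exceed $\tau^2$, and these sum to at most $1.1$.

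For $|E|\le N/10$ define the signal and the adverse crosstalk by
\begin{align}
a_i(E)=\Bigl(\frac{N-1-2|E\setminus\{i\}|}N\Bigr)^p,\qquad
w_i(\mu,E)=-\xi_i^{\mu+1}\zeta_i(\bm\xi_E^\mu).
\end{align}
On $\mathcal R$ we have $|u_\nu(\bm\xi_E^\mu)|\le0.3$ for $\nu\ne\mu$. Also $|u_{\nu i}|\le1.1|u_\nu|$ whenever $|u_\nu|>\tau$. So on $\mathcal R$, simultaneously for all $\mu$, $i$ and such $E$,
\begin{align}
\xi_i^{\mu+1}h_i(\bm\xi_E^\mu)=a_i(E)-w_i(\mu,E)+O(3^{-p}).
\label{eq:field}
\end{align}

\subsection{Gaussian description of the crosstalk}

The following comparison has multiplicative errors, which makes it usable for rare events.

\begin{prop}
\label{prop:gauss}
Fix $A\ge1$ and put $\kappa=n^{-4A}$, $\varepsilon=e^{-1/\kappa}$. Condition on the patterns indexed by a nonempty set $W$ with $|W|\le2n^A$. Let $\bm S^1,\dots,\bm S^L$, with $L\le n^A$, be states determined by these patterns, and put $\bm\zeta_i=(\zeta_i(\bm S^t))_{t\le L}$. Let $\bm g_i$ be a centered Gaussian vector whose covariance $\Sigma_i$ differs entrywise by at most $(4/5)^p$ from
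\[
\Gamma_i(t,t')=M\,\E[u_{\nu i}(\bm S^t)^pu_{\nu i}(\bm S^{t'})^p],\qquad\nu\notin W.
\]
Let $O_i$ be a product of $L$ sets, each a half-line or $\mathbb R$. Obtain $O_i^+$ and $O_i^-$ by enlarging and shrinking each half-line by $\kappa$. Then
\begin{align}
e^{-N\kappa}\prod_i\PP(\bm g_i\in O_i^-)-\varepsilon
\le\PP(\bm\zeta_i\in O_i\ \forall i)
\le e^{N\kappa}\prod_i\bigl[\PP(\bm g_i\in O_i^+)+\varepsilon\bigr].
\end{align}
\end{prop}

The proof, in Appendix~\ref{app:gauss}, rests on the shifted pattern index. When the patterns are revealed in their stored order, the crosstalk is a martingale whose increments at different sites are conditionally independent. The same independence removes the retarded self-interaction in Ref.~\cite{msm}.

\subsection{Effective error process}

Let $g\sim\mathcal N(0,\alpha')$. The \emph{error chain} is the Markov chain on sets in which, given $E$, the sites join the next set $E'$ independently with probabilities
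\begin{align}
\pi_i(E)=\PP\bigl(g>a_i(E)\bigr).
\end{align}
We write $\mathsf P(E,E')$ for its kernel and stop it when $|E|>N/10$. It is an annealed approximation in the sense of Derrida and Pomeau~\cite{derrida}, with the Gaussian crosstalk of signal-to-noise theory~\cite{amari}.

We use two kinds of events at a location $\mu$, both with $|E|\le N/10$. A \emph{transition} is an event $\{F(\bm\xi_E^\mu)=\bm\xi_{E'}^{\mu+1}\}$, and its \emph{weight} is $\mathsf P(E,E')$. A \emph{constraint} is an event $\{w_i(\mu,E)\in I_i\ \forall i\}$, where the $I_i$ are half-lines with endpoints in $[-2,2]$. Its weight is $\prod_i\PP(g\in I_i)$.

\begin{prop}
\label{prop:chain}
Fix $A\ge1$, and let $\Lambda$ be a set of at most $n^A$ locations. Choose one transition or constraint at each of them. Let $\mathcal A$ be the intersection of these events and $\mathsf w$ the product of their weights. Then
\begin{align}
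\PP(\mathcal R\cap\mathcal A)\le\exp(Nn^{-A})\,\mathsf w.
\label{eq:upper}
\end{align}
Let $\mathcal O_\Lambda\supset\mathcal R$ be the event that the patterns indexed by $\Lambda$ have mutual overlaps in $[-1/10,1/10]$. If only constraints are chosen and $N\le n^A$, then
\begin{align}
\bigl|\ln\PP(\mathcal A\mid\mathcal O_\Lambda)-\ln\mathsf w\bigr|\le Nn^{-A}.
\label{eq:twosided}
\end{align}
\end{prop}

The proof is in Appendix~\ref{app:chain}.

\begin{remark}
Suppose $n\ge N^\gamma$ for a fixed $\gamma>0$, and start from a prescribed error set. Summing \eqref{eq:upper} over paths, with $A$ large, shows that the stopped error process of the network is within $O(1/N)$ of the chain in total variation, over any polynomial number of steps. In the chain, the mean overlap after a state of overlap $m$ is $N^{-1}\sum_i\operatorname{erf}(a_i/\sqrt{2\alpha'})$, where $a_i=(m\pm1/N)^{n-1}$. This extends \eqref{eq:msm} to growing order.
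\end{remark}

\section{Main Results}
\label{sec:result}

\subsection{Escape cost and storage capacity}

We first explain where the threshold comes from. If $|E|=zK$ with $0\le z\le3\ell$, then uniformly
\begin{align}
a_i(E)^2=(1+o(1))e^{-z},\qquad
\ln\pi_i(E)=-(1+o(1))\,\ell\,re^{-z}+o(\ell).
\label{eq:signal}
\end{align}
For $z>\ln r$ the next state typically has far more than $K$ errors, and the signal is lost. For $z<\ln r$, a step to $z'K$ errors has probability about $\exp[-K\ell z'(re^{-z}-1)]$. Recall should fail when the likeliest route from $0$ to $\ln r$ occurs at one of the $M$ locations.

\begin{dfn}[Escape cost and critical size]
For $r\ge1$ let
\begin{align}
G(r)=\inf\sum_{t=0}^{L-1}z_{t+1}\,(re^{-z_t}-1),
\end{align}
where the infimum is over finite sequences in $[0,\ln r]$ with $z_0=0$ and $z_L=\ln r$. Put
\begin{align}
\theta=\frac{4n^2\ln(N/n)}{N\ln n},\qquad
r_c=\inf\{r\ge1:G(r)>\theta\},\qquad
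M_c=\frac1{2v\,r_c\ln n}.
\end{align}
\end{dfn}

By \eqref{eq:lnM}, $\ln M=(1+o(1))\theta K\ell$. Thus $r_c$ balances the escape cost against the length of the sequence.

\begin{thm}[Limit-cycle capacity]
\label{thm:main}
Fix $\lambda>0$ with $\lambda\ne1$. There are $n_0$ and $\delta_0>0$ such that, for $n_0\le n\le N/n_0$ and $M=\lfloor\lambda M_c\rfloor$, the following holds with probability at least $1-1/N$.
\begin{enumerate}
\item[(i)] If $\lambda<1$, every orbit that starts within Hamming distance $\delta_0N/n$ of a stored pattern follows the sequence forever, with overlap at least $1-(\ln n)/n$. It ends on a retrieval limit cycle whose period is a multiple of $M$.
\item[(ii)] If $\lambda>1$, no orbit follows the sequence for $2M$ steps. In particular, there is no retrieval limit cycle.
\end{enumerate}
\end{thm}

Part (i) is proved in Appendix~\ref{app:below} and part (ii) in Appendix~\ref{app:above}. In both, the initial state may depend on the patterns.

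\subsection{Crossover at $n\sim\sqrt N$}

Define
\begin{align}
C_*=\inf\Bigl\{\sum_{t\ge0}z_{t+1}e^{-z_t}:\ z_0=0,\ z_t\ge0,\ z_t\to\infty\Bigr\}.
\end{align}
This is the one-sided linear search problem for an exponentially distributed target, studied by Baryshnikov and Zharnitsky~\cite{baryshnikov}. Its stationarity condition is $z_{t+1}=e^{z_t-z_{t-1}}$. Numerically $z_1\approx0.75$ and $C_*\approx2.36$; the proofs do not use these values.

\begin{lem}
\label{lem:G}
The ratio $G(r)/r$ is nondecreasing and tends to $C_*<3$, and $G(r)\ge r-1-\ln r$. Moreover $r_c\le2\theta+2$. For $\rho>1$ one has $G(\rho r_c)\ge\rho\theta$, and $G(r_c/\rho)\le\theta/\rho$ if $r_c\ge\rho$.
\end{lem}

Since $\theta\ell=o(n)$, the lemma shows that the loads in Theorem~\ref{thm:main} satisfy $\sqrt\ell\le b\le n$. It also gives the two extreme regimes. Both the lemma and the following corollary are proved in Appendix~\ref{app:asym}.

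\begin{cor}
\label{cor:regimes}
As $n\to\infty$ with $n/N\to0$,
\begin{align}
M_c\sim
\begin{cases}
\dfrac{N^{n-1}}{2(2n-3)!!\,\ln n},& n/\sqrt N\to0,\\[3mm]
\dfrac{C_*N}{8\,v\,n^2\ln(N/n)},& n/\sqrt N\to\infty.
\end{cases}
\end{align}
Let $n=\lfloor N^\gamma\rfloor$. If $0<\gamma<1/2$, then $M_c\sim M_c^{\rm abs}/\gamma$. If $1/2<\gamma<1$, then $M_c/M_c^{\rm abs}\to\infty$, while $M_c/(2v\ln N)^{-1}\to0$.
\end{cor}

For $\gamma>1/2$ the relation proposed in Ref.~\cite{msm} therefore fails for limit cycles, whether \eqref{eq:abs} is taken literally or corrected with the exact variance.

\subsection{Correspondence with the finite-time threshold}

The next theorem identifies what the threshold $b\approx\ln n$ of \eqref{eq:msm_large} controls.

\begin{thm}
\label{thm:fine}
Fix $\epsilon>0$. There are $n_0$ and $c>0$ such that, for $n_0\le n\le N/n_0$, each of the following holds with probability at least $1-1/N$.
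\begin{enumerate}
\item[(i)] If $\sqrt{\ln n}\le b\le\ln n-2\ln\ln n$, no orbit follows the sequence through the locations $0,1,2$.
\item[(ii)] If $\ln n+4\ln\ln n\le b\le2\ln n$ and $n\le\sqrt N/\ln^2N$, the orbit of every stored pattern follows the sequence forever.
\item[(iii)] If $(1+\epsilon)\ln n\le b\le n$, the orbit of $\bm\xi^0$ follows the sequence for $\exp(cN\ln n/n)$ steps.
\end{enumerate}
\end{thm}

Parts (i) and (ii) establish \eqref{eq:msm_large} for the limit cycle itself when $n\le\sqrt N/\ln^2N$. Parts (i) and (iii) show that $1/(2\ln n)$ remains the threshold for recall over polynomially many steps throughout $1\ll n\ll N$. For $n\gg\sqrt N$, the loading rates between $M_cv$ and $1/(2\ln n)$ form a phase of transient recall.

\section{Discussion and Conclusion}
\label{sec:conclusion}

Two mechanisms limit sequence storage at large interaction order. At a typical location the crosstalk may overwhelm the signal, as \eqref{eq:msm} describes. At a rare location, a few unusually noisy steps may carry the state out of the basin. The second event has logarithmic probability of order $-(N/n)\ln n$ at loads comparable to \eqref{eq:msm_large}, while $\ln M$ is about $n\ln(N/n)$. These scales meet at $n\sim\sqrt N$. A calculation over a fixed number of steps cannot detect the second mechanism.

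Our results are asymptotic in $n$, and we have not tried to make $n_0$ small. They do not decide whether the saddle-node value of \eqref{eq:msm} is the exact limit-cycle capacity at a given fixed order such as $n=3$. They also leave open the regime $n\propto N$ and the exact period of the limit cycles.

\appendix

\section{Proof of Proposition~\ref{prop:gauss}}
\label{app:gauss}

We use Lindeberg's replacement method for martingales, with the remaining variance as a smoothing parameter, as in Ref.~\cite{bolthausen}. Test functions with bounded logarithmic derivatives make the errors multiplicative. Put $D=\kappa^{-3}$, $y=\kappa^9$ and $\varepsilon_1=\varepsilon/4$, and note that $L\le\kappa^{-1/4}$. We have
\[
|\varphi_{\mu i}|\le\beta:=(16p/N)^{p/4},
\]
and $\beta\le N^{-B}$ for every fixed $B$.

\subsection{The martingale and its variance}

Call $\mu$ \emph{free} if $\mu,\mu+1\notin W$. With $\bm x_{\mu i}=(\varphi_{\mu i}(\bm S^t))_{t\le L}$, set
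\[
\bm Z_i=\sum_{\mu\ \rm free}\xi_i^{\mu+1}\bm x_{\mu i},\qquad
V_i=\sum_{\mu\ \rm free}\bm x_{\mu i}\bm x_{\mu i}^\top.
\]
Then $\|\bm\zeta_i-\bm Z_i\|_\infty\le2|W|\beta\le\kappa/4$. Reveal the patterns outside $W$ in cyclic order, starting after an element of $W$. For free $\mu$, all the $\bm x_{\mu i}$ are known before the independent signs $\xi_1^{\mu+1},\dots,\xi_N^{\mu+1}$ are revealed.

By Hoeffding's inequality, the entries of $\E V_i-\Sigma_i$ are bounded by
\[
(4/5)^p+4Me^{-N\tau^2/2}+2|W|v\le y/2.
\]
Here we used $N\tau^2=\sqrt{pN}\gg\ln M$. Each entry of $V_i$ is a sum of independent terms bounded by $\beta^2$, with total variance at most $\beta^2\alpha'$. Let $\mathcal E$ be the event that all entries of all the $V_i-\Sigma_i$ lie in $[-y,y]$. Bernstein's inequality gives
\[
\PP(\mathcal E^c)\le2NL^2e^{-y^2/(16\beta^2)}\le\varepsilon_1^N.
\]

Put $\tilde\Sigma_i=\Sigma_i+LyI$, so that $V_i\preceq\tilde\Sigma_i$ on $\mathcal E$. For each $i$, replace $\bm x_{\mu i}$ by zero from the first index at which the running sum of $\bm x_{\mu i}\bm x_{\mu i}^\top$ would cease to be $\preceq\tilde\Sigma_i$. This rule is predictable and changes nothing on $\mathcal E$.

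\subsection{Replacement}

Let $\chi(x)=1/(1+e^{-x})$. Let $\psi_i(\bm x)$ be a product of factors $\chi(\pm D(x_t-c_t))$, with at most one factor for each $t$. For a covariance matrix $Q$ put $\psi_{i,Q}(\bm x)=\E\psi_i(\bm x+\bm g_Q)$, where $\bm g_Q\sim\mathcal N(0,Q)$. Since $|\chi^{(k)}|\le C\chi$ for $k\le4$ and $|\chi'|\le\chi$, every $f=\psi_{i,Q}$ satisfies
\begin{align}
|\partial_{t_1}\cdots\partial_{t_k}f|\le CD^kf\quad(k\le4),\qquad
|\ln f(\bm x+\bm d)-\ln f(\bm x)|\le D\|\bm d\|_1.
\label{eq:logder}
\end{align}
Suppose $D\|\bm d\|_1\le1$. Whether $\sigma$ is a random sign or a standard Gaussian, $\E f(\bm x+\sigma\bm d)$ is at least $cf(\bm x)$, and Taylor's theorem shows that it equals
\[
f(\bm x)+\tfrac12\bm d^\top\nabla^2f(\bm x)\bm d+O\bigl((D\|\bm d\|_1)^4\bigr)f(\bm x).
\]
The ratio of the two expectations is therefore $\exp O((D\|\bm d\|_1)^4)$. For Gaussian $\sigma$ and $f=\psi_{i,Q-\bm d\bm d^\top}$, the expectation is exactly $\psi_{i,Q}(\bm x)$.

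Let $\bm Z_{i,j}$ and $V_{i,j}$ be the sums over the first $j$ free indices, and define
\[
Y_j=\prod_i\psi_{i,\tilde\Sigma_i-V_{i,j}}(\bm Z_{i,j})\in(0,1].
\]
The conditional expectation of $Y_j$ given the past factorizes over sites. It thus equals $Y_{j-1}e^{\Delta_j}$, where $\Delta_j$ is predictable and
\[
\sum_j|\Delta_j|\le C\sum_{i,\mu}(D\|\bm x_{\mu i}\|_1)^4
\le CD^4L^3\beta^2\sum_i\operatorname{Tr}\tilde\Sigma_i\le N\kappa^2/2.
\]
Since $Y_j\exp(-\sum_{k\le j}\Delta_k)$ is a martingale, the mean of the final value of $Y$ is within a factor $e^{N\kappa^2/2}$ of $Y_0$.

On $\mathcal E$, the absolute values of the entries of $Q=\tilde\Sigma_i-V_i$ sum to at most $2L^2y$. The heat equation and \eqref{eq:logder} give
\[
|\partial_s\ln\psi_{i,sQ}|\le CD^2L^2y\le\kappa^2/2\qquad(0\le s\le1).
\]
Consequently
\begin{align}
e^{-N\kappa^2}Y_0-\PP(\mathcal E^c)
\le\E\Bigl[\mathbf 1_{\mathcal E}\prod_i\psi_i(\bm Z_i)\Bigr]
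\le e^{N\kappa^2}Y_0.
\label{eq:lindeberg}
\end{align}

\subsection{Removal of the smoothing}

We have $Y_0=\prod_i\E\psi_i(\bm g_i+\bm g')$, where $\bm g'\sim\mathcal N(0,LyI)$ is independent of $\bm g_i$. Both $\PP(\|\bm g'\|_\infty>\kappa/4)$ and $Le^{-D\kappa/4}$ are at most $\varepsilon_1$.

For the upper bound, give $\psi_i$ one factor for each half-line of $O_i$, increasing towards that half-line and centered at distance $\kappa/2$ outside it. Then $\bm\zeta_i\in O_i$ implies $\psi_i(\bm Z_i)\ge1-\varepsilon_1$ on $\mathcal E$, and
\[
\E\psi_i(\bm g_i+\bm g')\le\PP(\bm g_i\in O_i^+)+2\varepsilon_1.
\]
For the lower bound, center the factors at distance $\kappa/2$ inside. Then $\bm\zeta_i\notin O_i$ implies $\psi_i(\bm Z_i)\le\varepsilon_1$ on $\mathcal E$, and
\[
\E\psi_i(\bm g_i+\bm g')\ge(1-\varepsilon_1)^2\,\PP(\bm g_i\in O_i^-).
\]
Inserting these estimates and $\PP(\mathcal E^c)\le\varepsilon_1^N$ in \eqref{eq:lindeberg} proves both bounds. \hfill$\square$

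\section{Proof of Proposition~\ref{prop:chain}}
\label{app:chain}

Take $W=\Lambda\cup(\Lambda+1)$ and condition on any values of these patterns in $\mathcal O_\Lambda$. Two of the chosen states at different locations have overlap at most $1/10+2/5=1/2$ in absolute value. So they agree on at most $3N/4$ sites and disagree on at most $3N/4$ sites.

Their overlaps $u_{\nu i}$ with an outside pattern are $X_++X_-$ and $X_+-X_-$, where $X_+$ and $X_-$ are the contributions of these two sets of sites. Even moments of sums of signs are bounded by the Gaussian ones. With \eqref{eq:v} this gives
\begin{align}
\E|X_+^2-X_-^2|^p\le\E X_+^{2p}+\E X_-^{2p}
\le2(2p-1)!!\Bigl(\frac3{4N}\Bigr)^p\le2(4/5)^pv.
\label{eq:cross}
\end{align}
Hence Proposition~\ref{prop:gauss} applies with $\Sigma_i=\alpha'I$.

By \eqref{eq:field}, on $\mathcal R$ a transition implies $w_i>a_i-\kappa$ for $i\in E'$ and $w_i<a_i+\kappa$ for $i\notin E'$. Every Gaussian factor that occurs is at least $e^{-5n}$, because $b\le n$. Moving an endpoint by $O(\kappa)$ changes its logarithm by $O(n\kappa)$. Over at most $Nn^A$ factors, the total change is $O(Nn^{1-3A})=o(Nn^{-A})$.

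The product of the factors at one site is at least $\exp(-5n^{1+A})$, so adding $\varepsilon=\exp(-n^{4A})$ changes it by a relative amount less than $\kappa$. This proves the upper bounds. If $N\le n^A$, then $\mathsf w\ge\exp(-5n^{1+2A})$. Hence $\varepsilon\le\kappa\mathsf w$, and the lower bound follows too. \hfill$\square$

\section{Retrieval below capacity}
\label{app:below}

From now on $A=15$. We use two standard bounds, for real $k\in(0,N]$. There are at most $(eN/k)^k$ sets of at most $k$ sites, and
\begin{align}
\mathsf P(|E'|\ge k\mid E)\le\bigl(eN\max\nolimits_i\pi_i(E)/k\bigr)^k.
\label{eq:chernoff}
\end{align}

Given levels $0<\delta<z^*$, an \emph{excursion} is an orbit segment at consecutive locations whose error sets have sizes $z_0K,\dots,z_LK$, where $z_0\le\delta$, $\delta<z_t<z^*$ for $0<t<L$, and either
\begin{enumerate}
\item[(a)] $L\le n^2$ and $z_L\ge z^*$, or
\item[(b)] $L=n^2$ and $\delta<z_L<z^*$.
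\end{enumerate}
Suppose that an orbit starts with at most $\delta K$ errors and later reaches at least $z^*K$ errors for the first time. Then an excursion starts at the last earlier time with at most $\delta K$ errors.

\begin{lem}
\label{lem:exc}
Fix $\rho>1$, and put $c_0=(\rho-1)(\ln\rho)/8$ and $\delta=\min\{2c_0,\frac12\ln\rho\}$. Suppose $r'\ge\rho$ and $r\ge\rho^2r'$, and let $z^*=\ln r'$. The probability that $\mathcal R$ holds and an excursion starts at a given location is at most $\exp\{-K\ell[G(r')+c_0]\}$.
\end{lem}

\noindent\textit{Proof.}
Let $|E|=zK$ with $z\le z^*$, so that $r'e^{-z}\ge1$. For $\delta\le z'\le z^*$, Eqs.~\eqref{eq:signal} and \eqref{eq:chernoff} give
\[
\mathsf P(|E'|\ge z'K\mid E)\le\exp\bigl[-K\ell z'(\rho^{3/2}r'e^{-z}-1)\bigr].
\]
Put $\hat z_0=0$ and $\hat z_t=\min(z_t,z^*)$ for $t\ge1$, and note that $e^{-z_0}\ge\rho^{-1/2}$. For a given initial set, length and sequence $(\hat z_t)$, the excursions have total weight at most
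\[
\exp\Bigl[-K\ell\sum_{t<L}\hat z_{t+1}(\rho r'e^{-\hat z_t}-1)\Bigr]
\le\exp\Bigl[-K\ell\sum_{t<L}\hat z_{t+1}\bigl\{(r'e^{-\hat z_t}-1)+(\rho-1)\bigr\}\Bigr].
\]
Half of the term $\rho-1$ pays for the sum over sizes, since $\sum_{k\ge1}e^{-(\rho-1)\ell k/2}\le1$. In case (a), what remains of the sum in the exponent is at least $G(r')+(\rho-1)z^*/2\ge G(r')+4c_0$. In case (b) it is at least $(\rho-1)\delta n^2/2$, which also exceeds $G(r')+4c_0$ because $G(r')\le3n$.

There are at most $e^{(\delta+o(1))K\ell}$ initial sets. The $n^2$ possible lengths and the factor in \eqref{eq:upper} contribute $e^{o(K\ell)}$. Since $\delta\le2c_0$, the lemma follows. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}(i).}
Take $\rho=\lambda^{-1/3}$ and $r'=\rho r_c$. Then $r\ge r_c/\lambda=\rho^2r'$, and $G(r')\ge\rho\theta$ by Lemma~\ref{lem:G}. The probability that $\mathcal R$ holds and an excursion starts anywhere is at most
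\[
\exp\bigl\{K\ell[(1+o(1))\theta-\rho\theta-c_0]\bigr\}\le N^{-2}.
\]
If there is no excursion, every orbit that starts with at most $\delta K$ errors has fewer than $z^*K\le\ell K$ errors forever. This gives the overlap bound, with $\delta_0=\delta/4$. Every orbit is eventually periodic. On $\mathcal R$ the balls of radius $N/10$ around the patterns are disjoint, so the period is a multiple of $M$. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:fine}(ii) and (iii).}
For (iii), apply Lemma~\ref{lem:exc} with $r'=\rho=(1+\epsilon)^{1/3}$ to the locations visited in the first $e^{c_0K\ell/2}$ steps.

For (ii), use the levels $\delta=\ell^{-3}$ and $z^*=\ell^{-1}$. If $z\le z^*$, then $a_i^2\ge1-z-2p/N\ge1-2/\ell$, so
\[
\pi_i\le e^{-ba_i^2}\le e^{4-b}\le e^4\ell^{-4}/n.
\]
By \eqref{eq:chernoff}, $\mathsf P(|E'|\ge z'K\mid E)\le e^{-2z'K}$ for $\delta\le z'\le z^*$. For a given initial set and length, the excursions of type (a) therefore have weight at most $e^{-2K/\ell}$. Those of type (b) have weight at most $e^{-2\delta Kn^2}\le e^{-2K/\ell}$.

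There are at most $e^{2K/\ell^2}$ initial sets. Since $n\le\sqrt N/\ln^2N$, we also have $\ln(n^2M)+Nn^{-15}=o(K/\ell)$. So the probability that $\mathcal R$ holds and an excursion exists is at most $e^{-K/\ell}\le N^{-2}$. \hfill$\square$

\section{Absence of limit cycles above capacity}
\label{app:above}

\subsection{One-step estimates}

Put $k_*=2K\ln b\le2K\ell$. At most $e^{2k_*\ell}$ sets have fewer than $k_*$ elements. Call an orbit segment \emph{confined} if all its error sets have fewer than $k_*$ elements.

If $k_*\le|E|\le N/10$, then $ba_i(E)^2\le2/b\to0$. Hence $\mathsf P(E,E')\le(\frac12+o(1))^N$ for every $E'$. At most $e^{0.326N}$ sets have at most $N/10$ elements, and $2\times0.326<\ln2$. By \eqref{eq:upper} and \eqref{eq:lnM}, the following therefore holds with probability $1-O(e^{-cN})$: at every location, every state with $k_*\le|E|\le N/10$ is mapped to a state with more than $N/10$ errors.

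On this event, an orbit that follows the sequence is confined except at its last time. To prove Theorem~\ref{thm:main}(ii), it suffices to find a stretch of at most $M$ locations that no confined segment traverses.

Suppose $b\le\ell-2\ln\ell$. For every $E$,
\[
\pi_i(E)\ge\PP(g>1)\ge ce^{-b}/\sqrt b\ge c\ell^{3/2}/n.
\]
The mean of $|E'|$ is then at least $cK\ell^{3/2}$, whereas $k_*\le2K\ln\ell$. By the Chernoff bound for the lower tail, the confined transitions at location $0$ have total weight at most $\exp(4K\ell\ln\ell-cK\ell^{3/2})$. Together with \eqref{eq:upper}, this proves Theorem~\ref{thm:fine}(i).

Now let $\lambda>1$, $\rho=\sqrt\lambda$ and $M=\lfloor\lambda M_c\rfloor$, so that $r=(1+o(1))r_c/\lambda$. If Theorem~\ref{thm:main}(ii) were false, it would fail along a sequence with $\min(n,N/n)\to\infty$ and $r\to r_\infty\in(0,\infty]$. The case $r_\infty<1$ has just been excluded, so assume $r_\infty\ge1$. Then $r_c>\rho$ eventually, and $\theta\ge G(\rho)>0$. This forces $N\le n^3$. The error factors in Proposition~\ref{prop:chain} are thus $1+O(N^{-4})$.

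We need one more estimate. Fix $\eta>0$. If $(\ln r+\eta)K\le|E|<k_*$, then $\pi_i(E)\ge n^{-1+c}$ by \eqref{eq:signal}. The lower-tail Chernoff bound and the count $e^{4K\ell^2}$ of such sets give, with a smaller $c=c(\eta)$,
\begin{align}
\sum_{(\ln r+\eta)K\le|E|<k_*}\mathsf P(|E'|<k_*\mid E)\le e^{-Kn^c}.
\label{eq:exit}
\end{align}

\subsection{An escape route}

We claim that, for a small fixed $\eta\in(0,1/10]$, there are $L\le n$ and numbers $z_0,\dots,z_L$ such that
\begin{gather}
z_0=0,\qquad z_L=\ln r+2\eta,\qquad \eta\le z_t\le\ln r-3\eta\quad(0<t<L),\notag\\
\sum_{t<L}z_{t+1}\bigl(e^{2\eta}re^{-z_t}-1\bigr)\le\theta/\sqrt\rho.
\label{eq:route}
\end{gather}
If $r_\infty=1$, take $L=1$. The sum tends to $2\eta(e^{2\eta}-1)$, which is small enough for small $\eta$.

If $r_\infty>1$, choose $\eta$ so that eventually
\[
\ln r\ge4\eta,\qquad e^{4\eta}<\rho,\qquad \frac{\ln r+2\eta}{\ln r-3\eta}\le\rho^{1/4}.
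\]
Put $r'=r_c/\rho$, so that $r'\ge e^{3\eta}r$. By Lemma~\ref{lem:G}, some sequence admissible for $G(r')$ has cost at most $\theta\rho^{-3/4}$. Stop it at its first term that is at least $\ln r-3\eta$, and replace that term by $\ln r+2\eta$. Start it at the last earlier term below $\eta$, and replace that term by $0$. Each term of \eqref{eq:route} is then at most $\rho^{1/4}$ times the corresponding term of the original cost. Each is also at least $\eta(e^{5\eta}-1)$, so $L=O(\theta)\le n$. This proves the claim.

\subsection{Existence of traps}

There is a \emph{trap} at $s$ if there are sets $E_t$ with $|E_t|=\lceil z_tK\rceil$, $0\le t\le L$, such that for every $t<L$
\begin{align}
w_i(s+t,E_t)&>(1+\eta)a_i(E_t)&&\text{for }i\in E_{t+1},\notag\\
w_i(s+t,E_t)&\le(1-\eta)a_i(E_t)&&\text{for }i\notin E_{t+1},\text{ if }t<L-1,\label{eq:trap}\\
w_i(s+t,E_t)&\le(1+\eta)a_i(E_t)&&\text{for }i\notin E_{t+1},\text{ if }t=L-1.\notag
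\end{align}
These conditions determine the sets successively from $E_0=\emptyset$. So the event $\mathcal T_s$ that there is a trap at $s$ is a disjoint union of intersections of constraints. Let $\Pi$ be its total weight.

By \eqref{eq:signal}, the first condition has Gaussian probability $\exp[-(1+o(1))(1+\eta)^2\ell re^{-z_t}]$ at each site. The other conditions fail with probability at most $1/n$ at each site, because $(1-\eta)^2e^{3\eta}>1$ and $re^{-z_{L-1}}\ge1-o(1)$. Together they cost a factor no smaller than $e^{-8K}$ per step. The number of choices of $E_{t+1}$ is $\exp[(1+o(1))z_{t+1}K\ell]$. Since $z_{t+1}\ge\eta$ and $(1+\eta)^2<e^{2\eta}$, Eq.~\eqref{eq:route} yields
\[
\Pi\ge\exp(-K\ell\theta/\sqrt\rho)\ge M^{-1+c}.
\]

Consider $M'=\lfloor M/L\rfloor$ locations spaced $L$ apart. We have $\Pi=e^{-o(N)}$, while $\mathcal O_\Lambda$ fails with probability at most $2e^{-cN}$. Hence \eqref{eq:twosided} gives, for distinct $s,s'$ among these locations,
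\[
\PP(\mathcal T_s)=(1+O(N^{-4}))\Pi,\qquad
\PP(\mathcal T_s\cap\mathcal T_{s'})=(1+O(N^{-4}))\Pi^2.
\]
Also $M'\Pi\ge N^4$. By Chebyshev's inequality, with probability $1-O(N^{-4})$ at least $M'\Pi/2$ of these locations carry traps.

\subsection{Most traps stop every orbit}

Put $\delta=\eta^2/48$. We describe three possible defects of a trap and show that each defect $\mathcal D$ satisfies
\begin{align}
\PP(\mathcal R\cap\mathcal T_s\cap\mathcal D)\le N^{-2}\Pi.
\label{eq:defect}
\end{align}

\paragraph{Exit defect.}
This occurs if some confined segment over the locations $s+L,\,s+L+1$ starts with at least $(\ln r+\eta)K$ errors. Its transition is at a location not used in \eqref{eq:trap}. So \eqref{eq:defect} follows from \eqref{eq:upper} and \eqref{eq:exit}.

\paragraph{Interior defect.}
Let $t<L$ and $|E\triangle E_t|\le\delta K$, and let $E'$ be the error set of $F(\bm\xi_E^{s+t})$. Call a site \emph{discordant} if it lies in $E'\triangle E_{t+1}$ when $t<L-1$, or in $E_L\setminus E'$ when $t=L-1$. The defect occurs if some such $t$ and $E$ have more than $\delta K$ discordant sites.

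Fix the trap sets, $t$, $E$ and a set $J$ of $\lceil\delta K\rceil$ sites. Condition on the patterns at $s,\dots,s+L$ as in Appendix~\ref{app:chain}, and apply Proposition~\ref{prop:gauss} to the $L$ trap states together with $\bm\xi_E^{s+t}$. By \eqref{eq:cross} we may take $\Sigma_i=\alpha'I$, except that the two states at $s+t$ keep their exact covariance $\alpha'q_i$.

To bound $q_i$, expand $u_{\nu i}(\bm S)^p$ in the orthonormal monomials $\prod_{j\in B}\xi_j^\nu S_j$, where $i\notin B$ and $|B|\le p$. The coefficients depend only on $|B|$. Among the sets of a given size, a fraction at most $p\delta K/(N-1)$ meets $E\triangle E_t$, and the other monomials are the same for both states. Thus
\[
1-\delta\le1-\frac{2p\delta K}{N-1}\le q_i\le1.
\]
Moreover $e^{-\delta}\le a_i(E)/a_i(E_t)\le e^\delta$ and $ba_i(E_t)^2\ge\ell/2$.

In the Gaussian model, $w_i(s+t,E)=q_iw_i(s+t,E_t)+g_i'$. Here $g_i'$ is independent of all the trap variables and has variance at most $2\delta\alpha'$. By \eqref{eq:field}, discordance requires $w_i(s+t,E)<a_i(E)+\kappa$ if $i\in E_{t+1}$, and $w_i(s+t,E)>a_i(E)-\kappa$ otherwise. Given \eqref{eq:trap}, either inequality forces $g_i'$ to exceed $\eta a_i(E_t)/2$ in a specified direction. This remains true after all half-lines are enlarged by $\kappa$. Its probability is at most
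\[
\exp\Bigl[-\frac{\eta^2ba_i(E_t)^2}{8\delta}\Bigr]\le n^{-3}.
\]
Absorbing $\kappa$ and $\varepsilon$ as in Appendix~\ref{app:chain}, we find that the probability that $\mathcal R$ and \eqref{eq:trap} hold and all sites of $J$ are discordant is at most $2(2n^{-3})^{|J|}$ times the weight of \eqref{eq:trap}. There are at most $e^{(2+o(1))\delta K\ell}$ choices of $(t,E,J)$. Summing also over the trap sets gives $e^{-(1-o(1))\delta K\ell}\,\Pi$, which proves \eqref{eq:defect}.

\paragraph{Entrance defect.}
This occurs if some confined segment over the locations $s-N^4,\dots,s+1$ has more than $\delta K$ errors at $s$.

If $r_\infty=1$, apply \eqref{eq:exit}, with $\delta/2$ in place of $\eta$, to the transition at $s$. The defect occurs together with $\mathcal R$ with probability at most $2e^{-Kn^c}$. In this case $\theta$ is bounded, so $\Pi\ge e^{-O(K\ell)}$ and \eqref{eq:defect} follows.

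If $r_\infty>1$, we use only the transitions before $s$. Their locations are not used in \eqref{eq:trap}, and $N^4+L\le n^{15}$. By \eqref{eq:upper} it suffices to bound their total weight by $O(N^{-3})$. There are two possibilities.

First, the segment may have at most $\eta\delta K$ errors at some location before $s$. It then contains a piece that starts with at most $\eta\delta K$ errors and exceeds $\delta K$ for the first time at its last step. Since $re^{-\delta}\ge e^{3\eta}$, Eqs.~\eqref{eq:signal} and \eqref{eq:chernoff} bound the probability of that step by $e^{-2\eta\delta K\ell}$. There are at most $e^{(1+o(1))\eta\delta K\ell}$ initial sets and $N^8$ choices of endpoints. The total weight is less than $N^{-3}$.

Second, all the error counts up to location $s$ may lie in $U=(\eta\delta K,k_*)$. We show that the chain leaves $U$ quickly. Put
\[
x_j=\sqrt{2b}\Bigl(\frac{N-1-2j}N\Bigr)^p,\qquad \pi(j)=\bar\Phi(x_j),
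\]
where $\bar\Phi$ is the standard Gaussian tail. Given $|E|=k$, the mean of $|E'|$ is
\[
\bar k(k)=k\pi(k-1)+(N-k)\pi(k),
\]
and its variance is at least $\bar k(k)/2$.

We claim that, for $k\in U$, $\bar k(k)\ge k$ implies $\bar k(k+1)\ge k+1$. This is clear if $N\pi(k)\ge k+1$. Otherwise $\pi(k)\le n^{-1+o(1)}$, so $x_j^2\ge\ell$ for $j\le k$. Now $x_{j+1}\le x_je^{-1/(2K)}$ and $-d\ln\bar\Phi(x)/d\ln x\ge x^2$. Hence $\pi(j+1)\ge(1+\ell/(4K))\pi(j)$ for $j\le k$, and
\[
\bar k(k+1)\ge\bar k(k)+\frac\ell{4K}\bigl(\bar k(k)-1\bigr)\ge k+1.
\]
The last step uses $k>\eta\delta K$ and $K,\ell\to\infty$.

By the claim, there is $k_u\in[0,N]$ with $(\bar k(k)-k)(k-k_u)\ge0$ for all integers $k\in U$. For these $k$,
\[
\E\bigl[(|E'|-k_u)^2\bigm||E|=k\bigr]-(k-k_u)^2
\ge\tfrac12\bar k(k)+(\bar k(k)-k)^2\ge\tfrac14.
\]
By optional stopping, the mean exit time from $U$ is at most $4N^2$, from any start. The chain therefore remains in $U$ for $N^4$ steps with probability at most $2^{-\lfloor N^2/8\rfloor}$. Summing over at most $2^N$ initial sets gives weight less than $N^{-3}$. This proves \eqref{eq:defect}.

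\subsection{Conclusion of the proof}

By \eqref{eq:defect} and Markov's inequality, with probability $1-O(N^{-2})$ fewer than $M'\Pi/2$ of the $M'$ locations carry a defective trap. So with probability $1-O(N^{-2})$ there is a trap without defects, at some location $s$.

Suppose a confined segment traverses the locations $s-N^4,\dots,s+L+1$. It has at most $\delta K$ errors at $s$, since there is no entrance defect. Since there is no interior defect, its error set at $s+t$ is within $\delta K$ of $E_t$ for every $t<L$. For the same reason it has at least $(z_L-\delta)K\ge(\ln r+\eta)K$ errors at $s+L$. This is an exit defect, a contradiction. Theorem~\ref{thm:main}(ii) follows. \hfill$\square$

\section{Asymptotics of the variance and the escape cost}
\label{app:asym}

\noindent\textit{Proof of \eqref{eq:v}.}
The number $N^{2p}v$ counts the $2p$-tuples of indices from a set of size $N-1$ in which every index occurs an even number of times. Counting pairings bounds it above by $(2p-1)!!N^p$. Keeping only tuples with $p$ distinct indices bounds it below by $(2p-1)!!(N-p)^p$. Finally, $N^{2p}v\le(2p)!\,x^{-2p}(\cosh x)^N$ for $x>0$, and $\ln\cosh x\le x^2/2-cx^4$ for $x\le1$. Taking $x^2=2p/N$ and using Stirling's formula gives the remaining bound. \hfill$\square$

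\medskip
\noindent\textit{Proof of Lemma~\ref{lem:G}.}
Let $r_1<r_2$. Stop a sequence admissible for $r_2$ at its first term that is at least $\ln r_1$, and lower that term to $\ln r_1$. Replacing $r_2$ by $r_1$ then decreases each retained term $z_{t+1}(e^{-z_t}-1/r)$. So $G(r)/r$ is nondecreasing. The same truncation gives $G(r)/r\le C_*$, and the choice $z_t=t$ gives $C_*\le(1-e^{-1})^{-2}<3$.

An upward step costs at least $\int_{z_t}^{z_{t+1}}(re^{-z}-1)\,dz$, and the upward steps cover $[0,\ln r]$. Thus $G(r)\ge r-1-\ln r\ge r/2-1$, which implies $r_c\le2\theta+2$. We have $G(r)>\theta$ for $r>r_c$ and $G(r)\le\theta$ for $r<r_c$. Letting $r\to r_c$ and using the monotonicity of $G(r)/r$ gives the two inequalities involving $\rho$.

For the limit, fix $Z\ge1$ and let $r>e^Z$. Stop an admissible sequence at its first term that is at least $Z$, and continue it with unit steps. The continuation adds $O(Ze^{-Z})$ to the sum defining $C_*$. The retained terms satisfy $re^{-z_t}-1\ge(1-e^Z/r)re^{-z_t}$. Hence
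\[
G(r)/r\ge(1-e^Z/r)\bigl(C_*-O(Ze^{-Z})\bigr).
\]
Let $r\to\infty$ and then $Z\to\infty$. \hfill$\square$

\medskip
\noindent\textit{Proof of Corollary~\ref{cor:regimes}.}
If $n/\sqrt N\to0$, then $\theta\to0$. Since $G(r)>0$ for $r>1$, we get $r_c\to1$, and \eqref{eq:v} gives $v\sim(2n-3)!!N^{1-n}$. If $n/\sqrt N\to\infty$, then $\theta\to\infty$ and $r_c\sim\theta/C_*$. This proves the two formulas and the case $\gamma<1/2$.

For $\gamma>1/2$, the quantity $2vM_c\ln N=\ln N/(r_c\ln n)$ is of order $N^{1-2\gamma}$ and tends to zero. The ratio $M_c/M_c^{\rm abs}$ equals this quantity times $(2p-1)!!/(vN^p)$. By \eqref{eq:v}, the last factor grows faster than any power of $N$. \hfill$\square$

\end{document}
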